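# One Unprompted Purchase Is Enough: Concentration Bias in the Best-Seller Urn with Any Number of Products

Claude

*Autonomous unpublished manuscript*

Fleder and Hosanagar modeled a recommender system as an urn: consumers with common preferences buy in sequence, and each either chooses independently or accepts the current best seller. For two products, they found that the expected long-run Gini coefficient rises for most parameter values, and they attributed the exceptions to the way the urn is started. We prove this explanation in a much stronger form. If the first purchase is made without a recommendation, the best-seller recommender weakly raises the expected value of every symmetric convex index of concentration. This holds for any number of products, any common preferences, any acceptance probabilities, and any horizon. The proof rests on a coupling: continually updating the recommendation makes sales at least as concentrated, in the Lorenz order, as freezing it at any fixed time. For a constant acceptance probability, the coupling extends to ranked lists with arbitrary nonincreasing position weights. It then shows that sorting a list by sales produces at least as much expected concentration as shuffling it.

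## 1. INTRODUCTION

Recommending what already sells seems bound to concentrate sales. Yet an early run of luck can put a weaker product in front, and the recommender may then keep it there at the expense of the natural hit. The resulting market can be more even than one with no recommender. Which effect wins on average?

Fleder and Hosanagar (2008), henceforth FH, answered this question for two products in the long run. They derived the distribution of the limiting shares and plotted the expected change in the Gini coefficient. The change is positive on most of their parameter space and negative on the rest. In their footnote 5, they report experiments in which the negative region shrinks when the urn is seeded with a few independent purchases.

We show that one such purchase removes the region entirely, and that the same conclusion holds well beyond their setting.

| | FH | This paper |
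|---|---|---|
| Products | Two | Any finite number |
| Horizon | Long run | Every finite horizon, and the long run |
| Measure | Gini coefficient | Every symmetric convex index |
| Acceptance probability | Constant | Zero for the first consumer, then arbitrary (eventually constant for long-run results) |
| Expected effect | Usually positive | Never negative |

With many products we have no formula for the probability that a given product wins. Instead, we compare the recommender with versions of itself that stop updating. Each additional update raises concentration in distribution. The version that stops after one purchase is simple enough to compare directly with a market without recommendations.

Section 2 discusses earlier results, and Section 3 defines the measures of concentration. Section 4 gives the model and the main results, Propositions 1 and 2. Section 5 varies the starting rule and the recommender's design, and Section 6 lists what remains open.

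## 2. PRIOR WORK

The closest work is that of FH, whose model is a generalized urn in the sense of Hill et al. (1980). Later studies of such processes have largely concerned convergence and lock-in. Analytis et al. (2023) prove convergence for a broad class of ranking-based processes and characterize the rankings that can persist. Gaeta et al. (2022) study the stable rankings of a cultural market, including the case in which some users always buy the best seller. Gelastopoulos et al. (2024) relate lock-in to a jump in choice probability when one option overtakes another. The description of possible winners in our Proposition 3 is of this known type.

A second stream concerns recommenders that sample past sales. Prawesh and Padmanabhan (2014) compare top-N lists with probabilistic selection. Bressan et al. (2016) obtain limiting expected shares when users copy purchases along a network, which makes the dynamics linear. Recent studies of concentration under deployed algorithms include simulations (Barlacchi et al. 2026) and a field experiment (Aridor et al. 2026).

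A third stream concerns voting. With two alternatives, fair monotone dynamics do not reduce the expected share of the preferred one (Mossel et al. 2012, Section 5; see also Moore & Shannon 1956). This offers another route to our long-run weak inequality for two products. With more products, moving a sale from one to another can hand the lead to a third, so that argument does not carry over. The plurality of *independent* draws is known to favor the likelier alternatives (e.g., D'Archivio et al. 2026, Lemma 3), but in an urn the draws depend on earlier pluralities.

To our knowledge, neither the finite-horizon comparison nor the Lorenz coupling below appears in this literature. The idea of seeding the urn is FH's. Our tools are classical: reflection of paths, the two-coordinate conditioning used to prove majorization results such as Rinott's (1973), and the exchangeability identity familiar from the ballot theorem.

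## 3. PROBLEM DEFINITION

### 3.1 Measures of Sales Diversity

For nonnegative vectors $x,y$ of length $J$ with equal totals, write $x\prec y$ if, for every $m$, the $m$ largest entries of $y$ sum to at least as much as those of $x$. Equivalently, the Lorenz curve of $y$ lies nowhere above that of $x$. A function that is nondecreasing for $\prec$ is called *Schur-convex*.

A *concentration index* is a continuous, symmetric, convex function $\Phi$ of market shares. Every such index is Schur-convex (Marshall et al. 2011). Examples are negative entropy, the share of the top $m$ products, and the Gini and Herfindahl indices

$$G(x)=\frac1J\sum_{i<j}|x_i-x_j|,\qquad H(x)=\sum_j x_j^2 .$$

For $J=2$, $G(x)=|x_1-\tfrac12|$, as in FH. We apply an index to a vector of sales by first dividing by its total.

### 3.2 Problem Statement

Let $N_T$ and $M_T$ be the sales vectors after $T$ purchases with and without a recommender.

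**Definition.** *Universal concentration bias.* A recommender has this property if $E\Phi(N_T)\ge E\Phi(M_T)$ for every preference vector, every $T\ge1$, and every concentration index $\Phi$.

We ask when the best-seller recommender has it. Both markets are observed over the same horizon, so the benchmark includes the concentration caused by sampling noise alone.

## 4. ANALYTICAL MODEL

### 4.1 Assumptions and Model

**Assumption 1.** *There are $J\ge2$ products, and consumers $t=1,2,\dots$ each buy one.* Consumer $t$'s purchase is $\xi_t$. Sales are $N_t=\sum_{u\le t}e_{\xi_u}$, where $e_j$ is the $j$th unit vector and $N_0=0$.

**Assumption 2.** *Consumers' own choices $\eta_t$ are independent with a common distribution $p$.* We label products so that $p_1\ge\dots\ge p_J>0$. Thus $M_T=\sum_{t\le T}e_{\eta_t}$.

**Assumption 3.** *Consumer $t+1$ sees a list $\sigma_t$ of the products in decreasing order of $N_t$.* Ties are broken uniformly at random, afresh for each consumer.

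**Assumption 4.** *Consumer $t$ follows the recommender with probability $r_t\in[0,1]$ and otherwise buys $\eta_t$.* A follower buys the product in position $b$ with probability $\omega_b$, where $\omega_1\ge\dots\ge\omega_J\ge0$ and $\sum_b\omega_b=1$. The decision to follow and the choice of position are independent of the past and of all own choices.

**Assumption 5.** *At least one of the following holds.*

- *Case S (single recommendation): $\omega_1=1$, and the numbers $r_t$ are arbitrary.*
- *Case L (ranked list): $\omega$ is arbitrary, and $r_t=r$ for all $t$.*

The urn of FH is Case S with $J=2$ and constant $r_t$. Their first consumer may follow a recommendation made by a coin toss. Setting $r_1=0$ means that the firm recommends nothing until it has recorded a sale.

### 4.2 Model Results

We first describe the effect of updating and then deduce the net effect of the recommender. Proofs are collected in the appendix.

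#### 4.2.1 Theoretical results

Fix $T$. For $0\le s\le T$, let $N^{(s)}$ be the sales after $T$ purchases when the list is *frozen at time $s$*, so that consumers $s+1,\dots,T$ all see $\sigma_s$. In particular, $N^{(T)}=N_T$.

**Proposition 1.** *Updating concentrates sales. In Cases S and L, the vectors $N^{(s)}$ can be constructed on one probability space so that, with probability one,*

$$N^{(0)}\prec N^{(1)}\prec\dots\prec N^{(T)} .$$

*In particular, $E\Phi(N^{(s)})$ is nondecreasing in $s$ for every Schur-convex $\Phi$.*

The order of two products can change only at a tie. It turns out that a tie is at least as likely to be produced by the stronger product catching up as by the weaker one. Updating at that moment therefore tends to promote the stronger product, which concentrates sales. Updating when a tie is broken also concentrates sales, since it rewards the product that has just moved ahead.

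#### 4.2.2 Net effect on sales concentration

**Proposition 2.** *Concentration bias. In Case S with $r_1=0$, for every $J$, $p$, $T$ and concentration index $\Phi$,*

$$E\Phi(N_T)\ \ge\ E\Phi(M_T). \tag{1}$$

*For the Gini coefficient, the inequality is strict whenever $r_t>0$ for some $t\le T$. Moreover, if $R-1$ is the number of followers among the first $T$ consumers,*

$$EH(N_T)-EH(M_T)\ \ge\ \bigl(1-H(p)\bigr)\,\frac{E[R(R-1)]}{T^2}. \tag{2}$$

Taking $r_1=\dots=r_k=0$ covers a seeding period of any length $k\ge1$. Taking $\Phi$ to be the top-$m$ share shows that the entire expected Lorenz curve moves weakly downward.

For the long run, fix $r\in(0,1)$ and define

$$x^{(j)}=(1-r)p+re_j,\qquad K=\max\{j:(1-r)(p_1-p_j)<r\}.$$

Let $G^*=1-1/J$ be the largest possible Gini coefficient.

**Proposition 3.** *Size of the long-run effect. In Case S, suppose that $r_1=0$ and $r_t=r\in(0,1)$ for all large $t$. Then $N_T/T$ converges almost surely to a vector $X$ with support $\{x^{(1)},\dots,x^{(K)}\}$. For every concentration index,*

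$$E\Phi(X)\ \ge\ \sum_j p_j\,\Phi\bigl(x^{(\min(j,K))}\bigr)\ \ge\ \Phi(p). \tag{3}$$

*For the Gini coefficient,*

$$0\ <\ r-(1-r)(p_1-p_K)\ \le\ \frac{EG(X)-G(p)}{G^*-G(p)}\ \le\ r. \tag{4}$$

The first inequality in (3) and both weak inequalities in (4) are equalities when $K=1$ or $p$ is uniform. When no product has a large natural share, (4) says that the recommender closes very nearly a fraction $r$ of the distance to maximal concentration.

#### 4.2.3 Numerical example

Take $p=(0.95,0.05)$, so that $G(p)=0.45$. Put $l=(1-r)p_1$ and $h=l+r$. Let $\gamma$ be the probability that product 2 wins from a tie, given in FH's Proposition 3. If both products can win and $r_1=0$, conditioning on the first purchase gives

$$P(\text{2 wins})=p_1\frac{1-h}{h}\gamma+p_2\Bigl(1-\frac{l}{1-l}(1-\gamma)\Bigr).$$

| Start | $r$ | $P(\text{2 wins})$ | Expected long-run Gini |
|---|---|---|---|
| $r_1=r$ | 0.75 | 0.306 | 0.4186 |
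| $r_1=0$ | 0.75 | 0.043 | 0.4779 |
| $r_1=0$ | 0.60 | 0.027 | 0.4702 |
| $r_1=0$ | 0.45 | 0 | 0.4725 |

The first two rows show that the treatment of one consumer reverses the sign of the effect. The last three show that expected concentration is not monotone in $r$, although it always exceeds the benchmark.

## 5. SENSITIVITY ANALYSIS

### 5.1 Initial Conditions and List Length

Neither hypothesis of Proposition 2 can be dropped.

**Proposition 4.** *Exact condition. Under Assumptions 1–4 with $0<r_2<1$, the recommender has a universal concentration bias if and only if $r_1=0$ and $\omega_1=1$.*

### 5.2 Best-Seller Lists

A list of several items can diversify sales simply by displaying products that few consumers would choose. To isolate the effect of sales feedback, we compare it with a list shuffled independently for each consumer. Salganik et al. (2006) used randomly ordered displays as the control in their music experiments.

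**Proposition 5.** *Sorted versus shuffled lists. In Case L, let $S_T$ be the sales when each consumer sees an independent, uniformly random list. Then $E\Phi(N_T)\ge E\Phi(S_T)$ for every $T$ and every concentration index.*

No unprompted purchase is needed here, so the result applies to FH's urn with its original start.

### 5.3 Alternate Recommender Systems

A *copying recommender* shows consumer $t\ge2$ the purchase of an earlier consumer $\tau_t$. The sequence $(\tau_t)$ is independent of own choices and of decisions to follow. Taking $\tau_t$ uniform and independent recommends products in proportion to their sales. Taking $\tau_t=t-1$ recommends the latest purchase.

**Proposition 6.** *Ordering of designs. In Case S with $r_1=0$, let $C_T$ be the sales under any copying recommender with the same $r_t$. For every $T$ and every concentration index,*

$$E\Phi(M_T)\le E\Phi(C_T)\le E\Phi(N_T).$$

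## 6. CONCLUSIONS AND FUTURE WORK

Within a segment of similar consumers, recommending the best seller never lowers expected concentration, provided the first purchase is unprompted. The exceptions that FH found are therefore due entirely to a recommendation made before any data exist. A firm that switches to recommending in proportion to sales weakly reduces the bias but cannot reverse it.

The comparison with no recommender concerns expectations. Individual histories can still end in greater diversity, as in FH's Case 2B. We have not treated heterogeneous segments, evolving neighborhoods, or the logit choice model of their simulations. We also do not know whether Proposition 1 holds for longer lists when the acceptance probability varies over time.

## APPENDIX

Two lemmas lead to Proposition 1, from which the comparisons follow. Besides standard limit theorems, we use two published results.

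- *Strassen (1965).* Let $Y,Y'$ take values in a finite partially ordered set. If $Ef(Y)\le Ef(Y')$ for all nondecreasing $f$, they can be coupled so that $Y\le Y'$ almost surely.
- *Rinott (1973).* If $\Psi$ is Schur-convex and $Y$ is multinomial with a fixed number of trials and probability vector $q$, then $E\Psi(Y)$ is Schur-convex in $q$.

For a sales vector $n$, let $\Sigma(n)$ be the set of lists sorted by $n$. Products with equal sales occupy an interval of positions, which we call a *block*. The block of product $k$ runs from position $1+\#\{l:n_l>n_k\}$ to position $\#\{l:n_l\ge n_k\}$. Let $g_k(n)$ be the average of $\omega$ over this block. A purchase sequence $\xi_1,\dots,\xi_t$ then has probability

$$\prod_{v=1}^{t}\bigl[(1-r_v)p_{\xi_v}+r_v\,g_{\xi_v}(N_{v-1})\bigr]. \tag{5}$$

For $n$ with total $t\ge1$, put $A_k(n)=P(N_t=n,\ \xi_t=k)$.

**Lemma 1. (Who catches up).** *If $i<j$ and $n_i=n_j$, then $A_i(n)\ge A_j(n)$.*

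*Proof.* Take a sequence counted by $A_j(n)$. Let $u\ge0$ be the last time before $t$ at which $i$ and $j$ have equal sales. Product $i$ is ahead of $j$ at time $t-1$, so it is strictly ahead at all times $u+1,\dots,t-1$.

Exchange the labels $i$ and $j$ in purchases $u+1,\dots,t$. The two products are bought equally often in this stretch, so the new sequence is counted by $A_i(n)$. It has the same $u$, so the map is injective. It remains to show that the map does not decrease (5).

At times $u,\dots,t$, the new sales vector is the old one with entries $i$ and $j$ exchanged. The factors for purchases of other products are therefore unchanged.

Within the stretch, pair the purchase $v$ that raises $i$ from $\ell$ to $\ell+1$ sales with the later purchase $v'$ that does the same for $j$. In the original sequence, put $g=g_i(N_{v-1})$ and $g'=g_j(N_{v'-1})$. The numbers of products with more than $\ell$ sales and with at least $\ell$ sales cannot decrease over time. Both endpoints of the block defining $g'$ are thus at least as large as those of the block defining $g$. Since $\omega$ is nonincreasing, $g\ge g'$.

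The pair contributes

$$\bigl[(1-r_v)p_i+r_vg\bigr]\bigl[(1-r_{v'})p_j+r_{v'}g'\bigr]$$

to the original sequence. Its contribution to the new sequence is the same expression with $p_i$ and $p_j$ exchanged. The new value minus the old is

$$(p_i-p_j)\bigl[(1-r_{v'})r_vg-(1-r_v)r_{v'}g'\bigr].$$

In Case L, the bracket equals $r(1-r)(g-g')\ge0$. In Case S, $j$ is strictly behind $i$ at time $v'-1$, so $g'=0$ and the bracket is again nonnegative. Multiplying over the pairs proves the claim. □

Now fix $0\le s<T$ and a Schur-convex $\Phi$. For a list $\sigma$ and a vector $n$ with total $s+1$, let $U_\sigma(n)$ be the expected final value of $\Phi$ when sales start from $n$ and consumers $s+2,\dots,T$ all see $\sigma$. Write $\sigma^{ab}$ for $\sigma$ with positions $a$ and $b$ exchanged.

**Lemma 2. (Exchanging two positions).** *Suppose $\sigma$ has product $i$ in position $a$ and product $j$ in position $b$, where $i<j$ and $a<b$. Put $\Delta=U_\sigma-U_{\sigma^{ab}}$ and $\pi_k^t=(1-r_t)p_k+r_t\omega_b$. Let $n_i=n_j$.*

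*(a) If $n$ has total $s+1$, then $\Delta(n)\ge0$.*

*(b) If $n$ has total $s$, then $\pi_i^{s+1}\Delta(n+e_i)-\pi_j^{s+1}\Delta(n+e_j)\ge0$.*

*Proof.* Generate the purchases under both lists together by independently assigning each consumer $t\ge s+2$ to one of three classes.

- With probability $\pi_i^t+\pi_j^t$, the consumer is *basic*. Under both lists, this consumer makes the same purchase: $i$ with probability $\theta=\pi_i^t/(\pi_i^t+\pi_j^t)$, and otherwise $j$.
- With probability $r_t(\omega_a-\omega_b)$, the consumer is *extra* and buys the product in position $a$.
- Otherwise, the consumer buys a product other than $i$ and $j$, the same under both lists.

This gives the correct purchase probabilities under each list. Whenever $\theta$ is defined, it is at least $\tfrac12$ and does not depend on $t$. This is immediate in Case L. In Case S it holds because $b\ge2$, so $\omega_b=0$.

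Condition on the classes and on the purchases of the other products. Suppose there are $m$ basic and $z$ extra consumers. Record the basic purchases as independent signs $\varepsilon_1,\dots,\varepsilon_m$, with $+1$ meaning $i$. Let $y$ be the final sales vector without the extra purchases. Under the conditioning, $y$ is determined by $d=y_i-y_j$. Define

$$\delta(d)=\Phi(y+ze_i)-\Phi(y+ze_j).$$

Symmetry of $\Phi$ gives $\delta(-d)=-\delta(d)$. For $d\ge0$ we have $|d+z|\ge|d-z|$, so Schur-convexity gives $\delta(d)\ge0$.

(a) Here $d=\varepsilon_1+\dots+\varepsilon_m$. Since $\theta\ge\frac12$, we have $P(d=c)\ge P(d=-c)$ for all $c\ge0$. Hence $E\delta(d)\ge0$.

(b) The claim is trivial if $\pi_i^{s+1}+\pi_j^{s+1}=0$. Otherwise, represent the choice between adding $e_i$ and adding $e_j$ by one more independent sign $\varepsilon_0$ with the same distribution. Then $d=\varepsilon_0+\dots+\varepsilon_m$. Conditionally, the expression in (b) is $\pi_i^{s+1}+\pi_j^{s+1}$ times

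$$E[\varepsilon_0\,\delta(d)]=\frac{E[d\,\delta(d)]}{m+1}\ \ge\ 0,$$

where the equality holds because the signs are exchangeable.

Averaging over the conditioning proves both parts. □

**Proposition 1. (Updating concentrates sales).**

*Proof.* By the definition of $U$,

$$E\Phi(N^{(s)})=EU_{\sigma_s}(N_{s+1}),\qquad E\Phi(N^{(s+1)})=EU_{\sigma_{s+1}}(N_{s+1}).$$

We pass from $\sigma_s$ to $\sigma_{s+1}$ through an intermediate list $\tilde\sigma$. It is obtained from $\sigma_s$ by exchanging the purchased product $\xi_{s+1}$ with the product at the top of its block in $N_s$. If the purchased product is already at the top of that block, nothing changes.

*Step 1: breaking a tie.* Condition on $N_s=n$. For a position $b$, let $a=a(b)$ be the top position of its block. The conditional mean of $U_{\tilde\sigma}(N_{s+1})-U_{\sigma_s}(N_{s+1})$ is

$$\frac1{|\Sigma(n)|}\sum_{b:\,a(b)<b}\ \sum_{\sigma\in\Sigma(n)}\bigl[(1-r_{s+1})p_{\sigma(b)}+r_{s+1}\omega_b\bigr]\,(U_{\sigma^{ab}}-U_\sigma)(n+e_{\sigma(b)}).$$

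For fixed $b$, split $\Sigma(n)$ into pairs $\{\sigma,\sigma^{ab}\}$, named so that $i=\sigma(a)<j=\sigma(b)$. Then $n_i=n_j$, and the pair contributes exactly the expression in Lemma 2(b). The mean is therefore nonnegative.

*Step 2: the distribution of $\tilde\sigma$.* Let $\rho\in\Sigma(n)$ have product $k$ at the top of its block. For each position $b$ of that block, exactly one value of $\sigma_s$ has $k$ in position $b$ and leads to $\rho$ when $k$ is bought. Thus

$$P(\tilde\sigma=\rho,\ \xi_{s+1}=k\mid N_s=n)=\frac1{|\Sigma(n)|}\sum_{b\text{ in the block}}\bigl[(1-r_{s+1})p_k+r_{s+1}\omega_b\bigr],$$

which does not depend on $\rho$. These lists $\rho$ are precisely the members of $\Sigma(n+e_k)$ that have $k$ at the bottom of its new block. Given $N_{s+1}$ and $\xi_{s+1}=k$, the list $\tilde\sigma$ is therefore uniform on that set.

*Step 3: forming a tie.* Now condition on $N_{s+1}=n$ and $\xi_{s+1}=k$. Let the block of $k$ in $n$ have size $c$ and bottom position $b$. By Step 2, $\tilde\sigma$ is uniform on $|\Sigma(n)|/c$ lists. Exchanging position $b$ with a uniformly chosen position of the block, possibly $b$ itself, gives a uniform member of $\Sigma(n)$. That is the conditional distribution of $\sigma_{s+1}$. Hence

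$$E\bigl[U_{\sigma_{s+1}}(N_{s+1})-U_{\tilde\sigma}(N_{s+1})\bigr]=\sum_n\frac1{|\Sigma(n)|}\sum_{(a,b)}\ \sum_{\sigma\in\Sigma(n)}A_{\sigma(b)}(n)\,(U_{\sigma^{ab}}-U_\sigma)(n).$$

Here $n$ has total $s+1$, $b$ ranges over the bottom positions of blocks, and $a<b$ ranges over the same block as $b$. Pair the lists as in Step 1. Each pair contributes $(A_i(n)-A_j(n))\Delta(n)$, which is nonnegative by Lemmas 1 and 2(a).

Steps 1 and 3 give $E\Phi(N^{(s)})\le E\Phi(N^{(s+1)})$ for every Schur-convex $\Phi$. On sorted sales vectors with total $T$, the relation $\prec$ is a finite partial order. Strassen's theorem couples each consecutive pair of sorted vectors. Join these couplings into a Markov chain, and restore the product labels from their conditional distributions. □

**Proposition 2. (Concentration bias).**

*Proof.* By Proposition 1, $E\Phi(N_T)\ge E\Phi(N^{(1)})$. In the market frozen at time 1, every follower buys $\eta_1$.

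Condition on the set $F$ consisting of consumer 1 and all followers up to time $T$, so that $|F|=R$. Condition also on $O=\sum_{t\le T,\,t\notin F}e_{\eta_t}$. Then

$$N^{(1)}=O+Re_{\eta_1},\qquad M_T=\frac1R\sum_{t\in F}\bigl(O+Re_{\eta_t}\bigr). \tag{6}$$

Each term in the average has the conditional distribution of $N^{(1)}$. Convexity gives $E\Phi(M_T)\le E\Phi(N^{(1)})$, which proves (1).

Suppose $r_t>0$ for some $t\le T$. With positive probability, $R\ge2$, $|O_1-O_2|\le1$, and the choices $(\eta_t)_{t\in F}$ include both 1 and 2. On this event, the difference between the first two entries takes both strict signs among the terms averaged in (6). The convexity inequality is then strict for $|x_1-x_2|$, and hence for $G$.

For (2), expand the squared norms in (6). The terms involving $O$ have equal conditional means, and what remains is

$$R^2-\bigl[R+R(R-1)H(p)\bigr]=R(R-1)\bigl(1-H(p)\bigr).$$

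Divide by $T^2$ and take expectations. □

**Proposition 3. (Size of the long-run effect).**

*Proof. Convergence.* We use an escape argument of the kind used by FH and by Analytis et al. Choose $t_0\ge1$ with $r_t=r$ for $t>t_0$. Let $\mathcal E$ be the event that some product $j\le K$ is the sole best seller from some time on.

For $j\le K$, entry $j$ of $x^{(j)}$ is strictly the largest. By the strong law, there is an integer $D\ge1$ with the following property for every $j\le K$. Under independent purchases from $x^{(j)}$, with probability at least $\frac12$, no product ever gains $D$ sales on $j$.

If such a $j$ is a best seller at time $t\ge t_0$, it receives the next $D$ purchases with probability at least $r^D/J$. Given the purchases so far, it therefore remains the sole best seller forever with probability at least $r^D/(2J)$. By Lévy's zero-one law, $P(\mathcal E)=1$ provided that, almost surely, some $j\le K$ is a best seller infinitely often.

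This proviso is trivial if $K=J$. Otherwise, for $j>K$ define

$$Z_t^j=\#\{\text{non-followers buying }1\}-\#\{\text{non-followers buying }j\}-\#\{\text{followers}\},$$

counting consumers up to time $t$. The lead of product 1 over product $j$ is at least $Z_t^j$.

After $t_0$, the vector $(Z_t^j)_{j>K}$ has independent, identically distributed increments, with means $(1-r)(p_1-p_j)-r\ge0$. Their covariance matrix is nonsingular, because their support contains $\pm(1,\dots,1)$ and every $-e_j$. The central limit theorem gives $\liminf_t P(\min_jZ_t^j>\sqrt t)>0$. The tail event $\{\limsup_t\min_jZ_t^j=\infty\}$ thus has positive probability, and hence probability one. Whenever $\min_jZ_t^j>0$, all best sellers have index at most $K$. This proves the proviso.

If $j$ is the eventual best seller, the strong law gives $N_T/T\to x^{(j)}$. Each $j\le K$ wins with positive probability, since the first $t_0$ purchases can all be $j$.

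*Inequality (3).* For $i<j$ we have $x^{(j)}\prec x^{(i)}$. The function $\tilde\Phi=\max\{\Phi,\Phi(x^{(K)})\}$ is continuous and Schur-convex, and it satisfies

$$\tilde\Phi(X)=\Phi(X),\qquad \tilde\Phi(x^{(j)})=\Phi\bigl(x^{(\min(j,K))}\bigr).$$

In the market frozen at time 1, shares converge to $x^{(\eta_1)}$. Applying Proposition 1 to $\tilde\Phi$ and using bounded convergence gives the first inequality. The second follows from $\tilde\Phi\ge\Phi$, convexity, and $\sum_jp_jx^{(j)}=p$.

*Inequality (4).* Put $\mu(x)=\sum_{i<j}\min(x_i,x_j)$. Then $G^*-G(x)=2\mu(x)/J$ and $\mu(p)=\sum_j(j-1)p_j>0$. For $j\le K$, entry $j$ of $x^{(j)}$ is the largest, so

$$\mu(x^{(j)})=(1-r)\Bigl[\mu(p)+\sum_{i<j}(p_i-p_j)\Bigr].$$

The inner sum lies between $0$ and $(j-1)(p_1-p_K)$. Using (3) with $\Phi=G$ for the upper bound, we obtain

$$(1-r)\mu(p)\ \le\ E\mu(X)\ \le\ (1-r)(1+p_1-p_K)\,\mu(p).$$

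The ratio in (4) equals $1-E\mu(X)/\mu(p)$, which gives both weak inequalities. The strict one follows from the definition of $K$. □

**Proposition 4. (Exact condition).**

*Proof.* Sufficiency is Proposition 2. For necessity, take $T=2$. The expected Gini coefficient is then a strictly decreasing function of the probability that the two purchases differ. Without a recommender, that probability tends to zero as $p_1\to1$.

With the recommender, it is at least $r_1(1-1/J)(1-r_2)p_1$. If $r_1=0$, it is at least $r_2(1-\omega_1)$. Thus (1) fails for $p_1$ near 1 unless $r_1=0$ and $\omega_1=1$. □

**Proposition 5. (Sorted versus shuffled lists).**

*Proof.* By Proposition 1, it suffices to compare $S_T$ with $N^{(0)}$, in which all consumers see the same uniformly random list. Condition on the set of followers, of size $m$, and on the sales $O$ to non-followers. For $y$ with total $m$, define

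$$\Psi(y)=\frac1{J!}\sum_\sigma\Phi\Bigl(O+\sum_b y_b\,e_{\sigma(b)}\Bigr).$$

This function is symmetric and convex, and hence Schur-convex.

The conditional mean of $\Phi(N^{(0)})$ is $E\Psi(Y)$, where $Y$ is multinomial with $m$ trials and probabilities $\omega$. Under shuffling, followers buy independent, uniformly distributed products. The conditional mean of $\Phi(S_T)$ is therefore the same expression with uniform probabilities. Since $(1/J,\dots,1/J)\prec\omega$, Rinott's theorem gives the result. □

**Proposition 6. (Ordering of designs).**

*Proof.* Condition on the set of followers and on $(\tau_t)$. Every purchase traces back to one non-follower. This divides the first $T$ consumers into groups, one for each member $t$ of the set $I$ of non-followers. If the group sizes are $w_t\ge1$, then

$$C_T=\sum_{t\in I}w_te_{\eta_t},\qquad \sum_{t\in I}(w_t-1)=R-1.$$

Choose a uniformly random representative $u_t$ of each group. For every such choice, $\sum_{t\in I}w_te_{\eta_{u_t}}$ has the distribution of $C_T$. Its average over the choices is $M_T$. Convexity gives $E\Phi(M_T)\le E\Phi(C_T)$.

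For the other inequality, $C_T=N^{(1)}$ when $R=1$. When $R\ge2$,

$$C_T=\sum_{t\in I}\frac{w_t-1}{R-1}\Bigl[\sum_{u\in I}e_{\eta_u}+(R-1)e_{\eta_t}\Bigr].$$

Each bracket has the conditional distribution of $N^{(1)}$. Convexity and averaging over the conditioning give $E\Phi(C_T)\le E\Phi(N^{(1)})$, and Proposition 1 bounds the latter by $E\Phi(N_T)$. □
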